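# Social Learning with Delayed Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nodes in a network test hypotheses by alternating a local Bayesian update with a step that pools their neighbors' beliefs. Linear, log-linear, harmonic and many other pooling rules are known to find the true hypothesis. This paper asks which of them still do so when correlated observations reach different nodes with different fixed delays. Among all rules that respect unanimity and treat the hypotheses symmetrically, only log-linear pooling does. No continuity or monotonicity is assumed.**

**Every other smooth, monotone, homogeneous rule already fails on a ring whose nodes read the same Bernoulli sequence, although each node would learn on its own. For power means and rare signals, an explicit threshold separates success from failure on any given network. Linear pooling can fail with two nodes and a delay of one step, or with n nodes whose observations have correlation below 2/n.**

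## I. Introduction

Does it matter that you read this morning the story your neighbor read last night? For someone who learns alone, a fixed delay has no lasting effect. If neighbors talk, however, one may absorb the other's reaction to a story and then meet the same story as fresh evidence. Sensor networks face the same issue, since a signal that travels along an array reaches each sensor at a different time.

Lalitha, Sarwate and Javidi [1] proposed local Bayesian updating followed by averaging of log-beliefs, and found it faster than the linear averaging of Jadbabaie et al. [3]. The exact rate appears in [2]. The model in [1] asks only that each node's own observations be i.i.d. This wording permits one node to see today what another saw yesterday, although the martingale proof given there does not cover that case. We ask which pooling rules can tolerate it. The answer is that log-linear pooling is the only one.

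A wide range of rules is known to work when the whole observation vector is independent over time. Molavi and Jadbabaie [4] proved that linear pooling learns under arbitrary correlation between simultaneous observations. Kayaalp et al. [5] identified the rate of linear pooling as a Lyapunov exponent. Molavi et al. [6] proved learning for a class of homogeneous rules containing all power means from the harmonic to the arithmetic, and Oukaci et al. [7] extended this to heterogeneous, time-varying rules. We show that fixed delays defeat every rule in that class except the geometric mean.

Genest [8] and Molavi et al. [6] characterized log-linear pooling by axioms, such as commuting with Bayes' rule or independence of irrelevant alternatives. Our characterization replaces such axioms by the requirement that the network learn. Repeated counting of evidence is the subject of [9], and growth caused by linear mixing between declining populations is known in ecology [10]. Our passage from boundary growth rates to long-run behavior follows the approach of [11].

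*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbb P_+(\Theta)$ for the strictly positive distributions on $\Theta$. The Bernoulli distribution is $\mathsf{Ber}(\cdot)$ and the Kullback–Leibler divergence is $D(\cdot\|\cdot)$.

## II. Problem Statement

There are $n$ nodes and a finite set $\Theta$ of at least two hypotheses, of which $\theta^*$ is true. The vectors $\mathbf Z^{(s)}=(Z_1^{(s)},\dots,Z_n^{(s)})$, $s\ge1$, are i.i.d., with $Z_i^{(s)}\sim f_i(\cdot;\theta^*)$. Their components may be dependent. Node $i$ knows only its own likelihoods $f_i(\cdot;\theta)$. It receives $Z_i^{(s)}$ at time $s+d_i$, where the *delay* $d_i\ge0$ is a fixed integer. Put $\bar d=\max_i d_i$. The usual model is the case $\bar d=0$.

### A. Bayesian updating with a general pooling rule

Node $i$ starts from a prior $q_i^{(0)}$. Each time $t\geq1$ has two steps.

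1) If $t>d_i$, node $i$ forms the message
$$b_i^{(t)}(\theta)\propto f_i(Z_i^{(t-d_i)};\theta)\,q_i^{(t-1)}(\theta).$$
Otherwise it sets $b_i^{(t)}=q_i^{(t-1)}$.

2) Node $i$ listens to $m\ge2$ distinct nodes $\pi_1(i),\dots,\pi_m(i)$ and sets
$$q_i^{(t)}=F\big(b^{(t)}_{\pi_1(i)},\dots,b^{(t)}_{\pi_m(i)}\big).$$

The *pooling rule* is a map $F:\mathbb P_+(\Theta)^m\to\mathbb P_+(\Theta)$. It is *unanimous* if $F(b,\dots,b)=b$, and *neutral* if it commutes with permutations of $\Theta$. The log-linear rule is
$$F(b_1,\dots,b_m)(\theta)\propto\prod_k b_k(\theta)^{w_k},\qquad \sum_k w_k=1. \tag{1}$$
We also consider power means with an arbitrary row-stochastic weight matrix $W$. For $p\ne0$, the second step is then
$$q_i^{(t)}(\theta)\propto\Big(\sum_j W_{ij}\,b_j^{(t)}(\theta)^p\Big)^{1/p}. \tag{2}$$
Linear pooling is $p=1$ and harmonic pooling is $p=-1$. The network *learns* if $q_i^{(t)}(\theta^*)\to1$ for all $i$.

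### B. Mathematical Assumptions

**Assumption 1.** *The listening graph is strongly connected and aperiodic.*

**Assumption 2.** *Observation spaces are finite, and all likelihoods and priors are strictly positive.*

**Assumption 3.** *For each $\theta\ne\theta^*$, some node has $f_i(\cdot;\theta)\ne f_i(\cdot;\theta^*)$.*

These hold throughout, including in every counterexample. We work with the log-odds $\lambda_i^{(t)}(\theta)=\log[q_i^{(t)}(\theta)/q_i^{(t)}(\theta^*)]$. The message of node $i$ has log-odds $\lambda_i^{(t-1)}+\ell_i^{(t)}$, where $\ell_i^{(t)}$ is the log-likelihood ratio of its current observation, or zero if there is none. Let $B$ bound all $|\ell_i^{(t)}(\theta)|$. We use two standard facts.

**Fact 1.** *An irreducible aperiodic stochastic matrix $W$ has a strictly positive stationary distribution $\mathbf v$, and $W^t_{ij}\to v_j$ geometrically.*

**Fact 2** ([12])**.** *If $(M_t)$ is a stationary ergodic sequence of bounded matrices, then $t^{-1}\log\|M_t\cdots M_1\|$ converges almost surely to $\lim_t t^{-1}\mathbb E\log\|M_t\cdots M_1\|$.*

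## III. Analysis

The first result identifies the rules that tolerate delays.

**Theorem 1.** *A unanimous, neutral rule $F$ learns almost surely, for all delays and all models satisfying Assumptions 1–3, if and only if it has the form (1) with every $w_k>0$.*

*If $F$ does not have the form (1) for any real weights, there is a model in which every node could learn alone, yet all beliefs stay forever in a fixed finite subset of $\mathbb P_+(\Theta)$.*

*Proof:* Sufficiency is the usual argument (compare [2]). Let $W_{i,\pi_k(i)}=w_k$, with all other entries zero. Then $\lambda^{(t)}=W(\lambda^{(t-1)}+\ell^{(t)})$, so Fact 1 gives
$$\lambda_i^{(t)}=\sum_j v_j\sum_{u\le t}\ell_j^{(u)}+O(1).$$
The strong law, applied to each node separately, yields
$$\frac1t\lambda_i^{(t)}(\theta)\to-K(\theta,\theta^*):=-\sum_jv_jD\big(f_j(\cdot;\theta^*)\|f_j(\cdot;\theta)\big)<0. \tag{3}$$

For necessity, use log-odds to identify $\mathbb P_+(\Theta)$ with $\mathcal E=\mathbb R^\Theta/\mathbb R\mathbf 1$. Permutations of $\Theta$ act on $\mathcal E$ by the standard representation. It is irreducible, every orbit has mean zero, and the only linear maps commuting with it are scalars. By neutrality, the set
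$$\mathcal G=\{(u_1,\dots,u_m,-F(u_1,\dots,u_m))\}\subset\mathcal E^{m+1}$$
is invariant. Its span projects onto $\mathcal E^m$. The kernel of this projection is an invariant subspace of $\mathcal E$, so it is $\{0\}$ or $\mathcal E$. In the first case $F$ is linear, and hence has the form (1) with real weights. In the second case $\mathcal G$ spans $\mathcal E^{m+1}$.

*The network.* We use the same network in both cases. Fix an integer $L\ge2$. Put $L_1=L_{m+1}=L$ and $L_k=L+1$ for $2\le k\le m$. Line $k\in[m+1]$ consists of cells $(k,1),\dots,(k,L_k)$, each containing $m$ nodes. They are connected as follows.

- For $r\ge2$, each node of $(k,r)$ listens to the nodes of $(k,r-1)$.
- For $k\le m$, each node of $(k,1)$ listens to the nodes of $(m+1,L)$.
- The $j$th node of $(m+1,1)$ takes as its $k$th input the $j$th node of $(k,L_k)$.

The graph is strongly connected and has cycles of lengths $2L$ and $2L+1$, so Assumption 1 holds.

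Give cell $(k,r)$ the delay $L-L_k+r$ if $k\le m$, and $L+r$ if $k=m+1$. Use uniform priors, and give all nodes of a line the same observation sequence and likelihoods. Nodes in a cell then always agree. By unanimity, pooling simply copies a message at every cell except $(m+1,1)$. A message traveling along a line meets the same observation in every cell.

Let $u_k^{(s)}$ be $L_k$ times the log-likelihood ratio of the $s$th observation of line $k$. Let $y_t$ be the message sent by $(m+1,L)$ at time $t$. Set both to zero at nonpositive indices. Then
$$y_{s+2L}=F\big(y_s+u_1^{(s)},\,y_{s-1}+u_2^{(s)},\dots,y_{s-1}+u_m^{(s)}\big)+u_{m+1}^{(s)}. \tag{4}$$

*Nonlinear rules.* Choose a finite invariant set $\mathcal Z\subset\mathcal G$ spanning $\mathcal E^{m+1}$. Its mean is zero. The linear system
$$\sum_{z\in\mathcal Z}P_0(z)=1,\qquad \sum_{z\in\mathcal Z}P_0(z)z_k(\theta)=0\quad(k\in[m+1],\ \theta\ne\theta^*)$$
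therefore has full row rank and a strictly positive solution, the uniform one. Every sufficiently small perturbation of its coefficients also has a strictly positive solution. For large $L$, one such perturbation replaces $z_k(\theta)$ by $L_k(e^{z_k(\theta)/L_k}-1)$.

With the resulting $P_0$, the functions $P_0(z)e^{z_k(\theta)/L_k}$, where $z_k(\theta^*)=0$, are probability distributions on $\mathcal Z$. Use them as the likelihoods on line $k$, and let all nodes read one i.i.d. sequence with law $P_0$. Since $\mathcal Z$ spans, every node distinguishes $\theta^*$ from every other hypothesis.

Now $(u_1^{(s)},\dots,u_{m+1}^{(s)})\in\mathcal G$ for every $s$. Induction in (4) gives $y_t=0$ for all $t$. Each belief is thus a fixed function of at most one observation, and takes finitely many values.

*Nonpositive weights.* Suppose that $F$ has the form (1) with a weight $-a\le0$. Relabel the inputs so that $w_1=-a$. Give line 1 observations that identify $\theta^*$, and make the other lines uninformative. By (4), the quantity
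$$Q_s=(1+a)y_s+\sum_{r=1}^{2L}y_{s+r}$$
satisfies $Q_s-Q_{s-1}=-a\,u_1^{(s)}$. Its coordinates either stay at zero or tend almost surely to $+\infty$. Learning would send them to $-\infty$. ■

This construction uses particular priors and nodes that do not listen to themselves. Neither feature is needed for rules of the type studied in [6], [7], namely
$$F(b_1,\dots,b_m)(\theta)\propto\psi\big(b_1(\theta),\dots,b_m(\theta)\big). \tag{5}$$
From now on $\Theta=\{\theta^*,\theta\}$, so log-odds are scalars.

**Theorem 2.** *Let $\psi:(0,\infty)^m\to(0,\infty)$ be nondecreasing, homogeneous of degree one and differentiable at $\mathbf 1$, with $\psi(\mathbf 1)=1$. Suppose it is not a weighted geometric mean. Then there are distinct integers $a_1=0,a_2,\dots,a_m$, a speed $c>0$ and two distinct Bernoulli likelihoods with the following property.*

*For all large $n$, let node $i\in\{0,\dots,n-1\}$ listen to $\pi_k(i)=i-a_k \bmod n$, and let all nodes read the same sequence with delays $d_i=\lfloor i/c\rfloor$. From any priors, either rule (5) learns with probability zero, or with positive probability all beliefs converge to the false hypothesis.*

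*Proof:* Put $g(\mathbf x)=\log\psi(e^{x_1},\dots,e^{x_m})$ and $\hat g(\mathbf x)=-g(-\mathbf x)$. Both are nondecreasing and commute with adding a constant to all coordinates. In particular, both are continuous.

Suppose $\sigma\mapsto g(\sigma\mathbf a)$ were linear for every integer vector $\mathbf a$ with distinct entries and $a_1=0$. Then $g(\mathbf x)=\nabla g(0)\cdot\mathbf x$ on a dense subset of $\{x_1=0\}$, and hence everywhere. This is excluded. Fix an $\mathbf a$ for which linearity fails, and divide it by the gcd of its entries. The ring then satisfies Assumption 1.

There are $\sigma_1<0<\sigma_2$ with $g(\sigma_1\mathbf a)/\sigma_1\ne g(\sigma_2\mathbf a)/\sigma_2$, so the corresponding chord misses the origin. Passing to $\hat g$ and reflecting the two points reverses the sign of its intercept. Hence, for one choice of $G\in\{g,\hat g\}$,
$$G(\sigma_j\mathbf a)=c\sigma_j+\kappa\quad(j=1,2),\qquad \kappa>0. \tag{6}$$
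If $c=0$, decrease $\sigma_2$ until $G(\sigma_2\mathbf a)=\kappa/2$ and use the new chord. If $c<0$, replace $(\mathbf a,\sigma_1,\sigma_2,c)$ by $(-\mathbf a,-\sigma_2,-\sigma_1,-c)$. We may thus assume $c>0$.

Define the tent $\tau(x)=\min(-\sigma_1x,-\sigma_2x)$ and the constants
$$\bar\sigma=\max_j|\sigma_j|,\qquad R=c+\max_k|a_k|,\qquad h=\kappa+\bar\sigma R.$$
By (6) and the Lipschitz bound on $\tau$,
$$\begin{aligned}G\big((\tau(x-a_k))_k\big)&=\tau(x-c)+\kappa&&\text{if }|x|\ge R,\\ G\big((\tau(x-a_k))_k\big)&\ge\max\{\tau(x),\tau(x-c)\}-\bar\sigma R&&\text{for all }x.\end{aligned}\tag{7}$$
Take $f(\cdot;\theta^*)=\mathsf{Ber}(\epsilon)$ and $f(\cdot;\theta)=\mathsf{Ber}(e^h\epsilon)$. A one has log-likelihood ratio $h$. Choose $\epsilon$ so small that a zero has log-likelihood ratio at least $-\kappa/4$.

*A growing lower bound.* Extend all node variables periodically to $i\in\mathbb Z$. Consider times at which
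$$\lambda_i^{(t)}\ge G\big((\lambda_{i-a_k}^{(t-1)}+\ell_{i-a_k}^{(t)})_k\big)-\kappa/4\quad\text{for all }i. \tag{8}$$
Say that the state *dominates* $(Y,y)$ if $\lambda_i\ge Y+\tau(i-y)$ for all $i\in\mathbb Z$. By (7), one step of (8) turns such a state into one that dominates $(Y-h,y)$. If all nodes within $2R$ of $y$ observe a one, the new state also dominates $(Y+\kappa/2,y+c)$.

Put $r=\lceil4R/c\rceil$ and $J=\lfloor(n-1-4R)/c\rfloor$. Call $t_0$ *good* if observations $t_0+1-r,\dots,t_0+1$ of the common sequence are all ones. For $0\le u<J$, the nodes $j\in[cu,cu+4R]$ have $u\le d_j\le u+r$. If $t_0$ is good, they all observe a one at time $t_0+u+1$.

A tent centered at $2R$ at a good time therefore travels almost around the ring in $J$ steps, rising by $\kappa J/2$. By periodicity, it can then be recentered at $2R$ at a cost in height of at most $C_0=\bar\sigma(4R+c+1)$.

Starting from any time $t_1$, divide time into blocks of length $J_0+J$. Call the block starting at $t'$ successful if $[t'+r,t'+J_0]$ contains a good time. These events are i.i.d. and involve only observations with index above $t_1$. Choose $J_0$, independently of $n$, so that a block fails with probability at most $\kappa/(4h+2\kappa)$.

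A successful block raises the tent by at least $\kappa J/2-C_0-hJ_0$. Any other block lowers it by at most $h(J_0+J)$. The mean gain is at least $\kappa J/4-O(1)$, which is positive for large $n$. Also, domination of $(Y,y)$ implies $\min_i\lambda_i\ge Y-\bar\sigma n$. Thus, as long as (8) holds after $t_1$,
$$\min_i\lambda_i^{(t_1+u)}\ge\min_i\lambda_i^{(t_1)}+S_u,\qquad S_u\to+\infty\ \text{a.s.} \tag{9}$$
Here $S_u$ is the sum of the gains of completed blocks, minus a constant. The process $(S_u)$ is independent of the first $t_1$ observations, and its law does not depend on $t_1$.

*Conclusion.* The pooled log-odds are $\log\psi(\mathbf b(\theta))-\log\psi(\mathbf b(\theta^*))$, where $\mathbf b$ lists the incoming messages. By monotonicity and homogeneity, (8) holds for $G=g$ when all messages give $\theta^*$ mass at least $e^{-\kappa/4}$. It holds for $G=\hat g$ when they all give that mass to $\theta$.

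If $G=g$, learning would make (8) hold from some time on, contradicting (9). So learning has probability zero.

If $G=\hat g$, choose $C$ with $P(\inf_uS_u\ge-C)>0$. Pooled log-odds lie between the smallest and largest incoming ones, so an initial run of $t_1$ ones raises $\min_i\lambda_i$ by at least $(t_1-\bar d)h$. For large $t_1$, this run and the independent event $\inf_uS_u\ge-C$ keep (8) valid forever, by induction using (9). All log-odds then tend to $+\infty$. ■

For a power mean with positive weights and $p\neq0$, the function $g(\sigma\mathbf a)$ is strictly convex or strictly concave when $\mathbf a=(0,1,-1)$. Every such mean therefore fails on an undirected nearest-neighbor ring, however close $p$ is to zero.

We next locate the threshold on a given network when signals are rare. Let $I\neq\emptyset$ be the set of informed nodes. Each has likelihoods $\mathsf{Ber}(\epsilon)$ under $\theta^*$ and $\mathsf{Ber}(A\epsilon)$ under $\theta$, with $A>0$ and $A\ne1$. The other nodes are uninformed. For nonempty $S\subseteq I$, let
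$$P\big(\{j\in I:Z_j^{(s)}=1\}=S\big)=\epsilon\mu(S),$$
where $\sum_{S\ni j}\mu(S)=1$ for each $j\in I$, and $\mu(I)>0$.

Let $(\xi_u)_{u\in\mathbb Z}$ be the stationary Markov chain with $P(\xi_{u-1}=j\mid\xi_u=i)=W_{ij}$, independent of the observations. It traces a belief backward through the network. Write $\langle\cdot\rangle$ for expectation over $\xi$. The number of times this path meets one signal received by the nodes in $S$ is
$$N_S=\#\{j\in S:\xi_{d_j}=j\}.$$
For $a\ne0$, define
$$\Gamma_a=\frac1a\sum_S\mu(S)\log\langle A^{aN_S}\rangle-(A-1)\langle N_I\rangle. \tag{10}$$

**Theorem 3.** *Fix $W$, the delays, $I$, $\mu$, $A$ and $p\ne0$. For all sufficiently small $\epsilon$ and all priors, rule (2) behaves as follows.*

*(i) If $\Gamma_{|p|}<0$, the network learns almost surely, and*
$$\lim_{t\to\infty} \tfrac1t\log q_i^{(t)}(\theta)=\epsilon\Gamma_p+O(\epsilon^2\log(1/\epsilon)).$$

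*(ii) If $\Gamma_{|p|}>0$ and $p>0$, then almost surely every $q_i^{(t)}(\theta^*)$ has lower limit 0 and upper limit 1. Moreover, for every $\delta>0$,*
$$\liminf_{t\to\infty}P\big(\max_iq_i^{(t)}(\theta^*)<\delta\big)>0.$$

*(iii) If $\Gamma_{|p|}>0$ and $p<0$, each of the two hypotheses is the common limit of all beliefs with positive probability.*

*Proof: Growth rates.* For $t\ge\bar d$ and $a\neq0$, put $M_u=W\operatorname{diag}(e^{a\ell_j^{(u)}})$ and
$$Y_i^a(t,T)=\frac1a\log[M_{t+T}\cdots M_{t+1}\mathbf 1]_i=\frac1a\log\Big\langle e^{a\sum_{u=t+1}^{t+T}\ell^{(u)}_{\xi_u}}\Bigm|\xi_{t+T+1}=i\Big\rangle.$$
Some power of $W$ is strictly positive and $|\ell|\le B$, so removing the conditioning changes this by $O(1)$. By Fact 2, $Y_i^a(t,T)/T$ converges almost surely to a constant $\gamma_a$ independent of $i$. The convergence also holds in mean, since $|Y_i^a|\le BT$. Jensen's inequality gives $\gamma_a\le-K(\theta,\theta^*)<0$ for $a<0$. We claim that
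$$\gamma_a=\epsilon\Gamma_a+O(\epsilon^2\log(1/\epsilon)). \tag{11}$$

Let $H_s=\exp\big(a\sum_j\ell_j^{(s+d_j)}\mathbb 1\{\xi_{s+d_j}=j\}\big)$ and $e_T=\mathbb E\log\langle H_1\cdots H_T\rangle$. Grouping the path sum by observation index changes only boundedly many terms, so $e_T/T\to a\gamma_a$.

By stationarity, $e_T-e_{T-1}=\mathbb E\log\langle H_1\rangle'$, where $\langle\cdot\rangle'$ is the path law reweighted by $H_2\cdots H_T$. This law is independent of $\mathbf Z^{(1)}$. A zero at an informed node has log-likelihood ratio $-(A-1)\epsilon+O(\epsilon^2)$. Averaging $\log\langle H_1\rangle'$ over $\mathbf Z^{(1)}$ therefore gives
$$\epsilon\Big[\sum_S\mu(S)\log\langle A^{aN_S}\rangle'-a(A-1)\langle N_I\rangle'\Big]+O(\epsilon^2),$$
with the counts shifted by one time step. The bracket is a bounded Lipschitz function of the law of $(\xi_1,\dots,\xi_{1+\bar d})$. At the stationary law it equals $a\Gamma_a$.

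Take $\bar d+1<k<T$. The factor $H_{k+1}\cdots H_T$ depends on the path only through $(\xi_u)_{u>k}$. By the Markov property and Fact 1, it changes that law by $O(e^{-c_0k})$, for some $c_0>0$. With probability $1-O(k\epsilon)$, no informed node has a one in $\mathbf Z^{(2)},\dots,\mathbf Z^{(k)}$. In that event $H_2\cdots H_k=e^{O(k\epsilon)}$ on every path. The expected total variation distance from the stationary law is thus $O(e^{-c_0k}+k\epsilon)$, uniformly in $T$. Taking $k=\lceil c_0^{-1}\log(1/\epsilon)\rceil$ proves (11).

Fix $\epsilon$ so small that $\gamma_{|p|}$ has the sign of $\Gamma_{|p|}$.

*Drift near certainty.* Write $\beta_j=\exp(\lambda_j^{(t-1)}+\ell_j^{(t)})$. Rule (2) has the two forms
$$e^{p\lambda_i^{(t)}}=\sum_jW'_{ij}\beta_j^p,\qquad e^{-p\lambda_i^{(t)}}=\sum_jW''_{ij}\beta_j^{-p}. \tag{12}$$
Here $W'$ and $W''$ are stochastic, with rows proportional to $W_{ij}b_j^{(t)}(\theta^*)^p$ and $W_{ij}b_j^{(t)}(\theta)^p$. Restart all nodes from log-odds $x$ at time $t$. By (12), their log-odds $T$ steps later are $x+Y_i^p(t,T)+o(1)$ as $x\to-\infty$, and $x+Y_i^{-p}(t,T)+o(1)$ as $x\to+\infty$. For fixed $T$, the errors are uniform in the observations.

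Let $U_t=\max_i\lambda_i^{(t)}$, $V_t=\min_i\lambda_i^{(t)}$ and $\mathcal F_t=\sigma(\mathbf Z^{(s)}:s\le t)$. Then $U_{t+1}\le U_t+B$ and $V_{t+1}\ge V_t-B$. The observations arriving after time $t+\bar d$ are independent of $\mathcal F_t$, and the earlier ones affect $Y_i^a(t,T)$ by $O(1)$. Hence, uniformly,
$$\mathbb E\big[\max_i|Y_i^a(t,T)-T\gamma_a|\bigm|\mathcal F_t\big]=o(T).$$

The update (2) is monotone in the log-odds, so we may compare with restarts from $U_t$ and $V_t$. This gives $T$, $R$, $\eta>0$ and $\chi\in(0,1)$ such that
$$\mathbb E[e^{\eta U_{t+T}}\mid\mathcal F_t]\le\chi e^{\eta U_t}\quad\begin{cases}\text{on }\{U_t\le-R\}&\text{if }\gamma_p<0,\\ \text{on }\{U_t\ge R\}&\text{if }\gamma_{-p}<0,\end{cases} \tag{13}$$
$$\mathbb E[e^{-\eta V_{t+T}}\mid\mathcal F_t]\le\chi e^{-\eta V_t}\quad\begin{cases}\text{on }\{V_t\le-R\}&\text{if }\gamma_p>0,\\ \text{on }\{V_t\ge R\}&\text{if }\gamma_{-p}>0.\end{cases} \tag{14}$$
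Indeed, choose $T$ large and then $R$ large. In each case the increment of $U$, or of $-V$, is at most a bounded variable with conditional mean at most $-1$. Expanding the exponential for small $\eta$ gives the bound.

*Reaching any level.* For all $x,y$ there are $k$ and $c_1>0$ such that
$$\begin{aligned}P(V_{t+k}\ge y\mid\mathcal F_t)&\ge c_1\quad\text{on }\{V_t\ge x\},\\ P(U_{t+k}\le y\mid\mathcal F_t)&\ge c_1\quad\text{on }\{U_t\le x\}.\end{aligned} \tag{15}$$
To see this, note that "all ones" and "all zeros" on $I$ both have positive probability. One of them gives every informed node a positive log-likelihood ratio. If it is repeated, then after $\bar d$ steps the network iterates a fixed monotone map.

Started from a constant vector, the iterates of this map are nondecreasing. Suppose their smallest limit $z$ is finite. Pooling is continuous and strictly increasing in each input, so a node with limit $z$ listens only to uninformed nodes with limit $z$. This contradicts strong connectivity. Comparison with the start $(x-\bar dB)\mathbf 1$ proves the first bound. The second is symmetric.

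*The three cases.* If $\gamma_p<0$, apply Lemma 1 of the appendix to (13). From $U_t\le-R-\eta^{-1}\log2$, the network learns with conditional probability at least $1/2$. If $\gamma_{-p}>0$, (14) gives the corresponding statement for the false hypothesis. Together with (15), these prove (iii).

In case (i), both $\gamma_p$ and $\gamma_{-p}$ are negative. Lemma 1 and the second line of (13) show that $U_t<R$ infinitely often. At those times the conditional probability of learning is bounded below, by (15). Lévy's zero–one law gives almost sure learning. Then $W'_{ij}/W_{ij}\to1$ on every edge, so (12) gives $\lambda_i^{(t)}/t\to\gamma_p$.

In case (ii), $\gamma_p>0>\gamma_{-p}$. The inequalities (13) and (14) then hold everywhere once a constant is added on the right. Thus $\sup_t\mathbb E[e^{\eta U_t}+e^{-\eta V_t}]<\infty$. Markov's inequality and (15) give $\liminf_tP(V_t\ge y)>0$ for every $y$.

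By Fatou's lemma, almost surely $\limsup V_t>-\infty$ and $\liminf U_t<\infty$. Apply (15) and Lévy's law to the events of passing a given level after a given time. This yields $\limsup V_t=+\infty$ and $\liminf U_t=-\infty$. ■

## IV. Examples

### A. One step of delay is enough

Let two nodes read the same sequence, with delays $0$ and $1$, and let
$$W=\begin{pmatrix}1-w&w\\w&1-w\end{pmatrix},\qquad 0<w<1.$$
Then $N_I$ equals $0$, $1$, $2$ with probabilities $w/2$, $1-w$, $w/2$. Hence
$$\Gamma_1=\log\Big(A+\frac w2(1-A)^2\Big)-(A-1).$$
Writing $A=1-u$, this is positive exactly when
$$\frac w2>\frac{e^{-u}-1+u}{u^2}=\int_0^1(1-x)e^{-ux}\,dx.$$
The right side decreases to $1/e$ as $u\uparrow1$. So $\Gamma_1>0$ for some $A$ if and only if $w>2/e$.

For such $w$ and $A$ and small $\epsilon$, linear pooling swings between the hypotheses forever, and harmonic pooling can settle on the false one. Either node would learn by ignoring the other.

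### B. Weak correlation is enough

For $A=e^h$, expanding (10) gives $\Gamma_1=\frac{h^2}2\Delta+O(h^3)$, where
$$\Delta=\sum_S\mu(S)\big(\langle N_S(N_S-1)\rangle-\langle N_S\rangle^2\big).$$
Take a ring of $n$ informed nodes with $W_{ii}=\alpha\in(0,1)$, $W_{i,i\pm1}=(1-\alpha)/2$ and $d_i=ri$ for an integer $r$. Set $\mu(I)=\rho$ and $\mu(\{j\})=1-\rho$. The correlation coefficient of $Z_i^{(s)}$ and $Z_j^{(s)}$ is $(\rho-\epsilon)/(1-\epsilon)\le\rho$.

We treat linear pooling together with the original rule of [3],
$$q_i^{(t)}=W_{ii}b_i^{(t)}+\sum_{j\ne i}W_{ij}q_j^{(t-1)}. \tag{16}$$
To write (16) in the form (2), give each node $i$ an uninformed twin $i'$ with the same prior. Let both put weight $W_{ii}$ on $i$ and weight $W_{ij}$ on $j'$ for $j\ne i$. The enlarged network satisfies Assumption 1, and $b_{j'}^{(t)}=q_j^{(t-1)}$.

Put $(\nu,\iota)=(1,0)$ for linear pooling and $(\nu,\iota)=(\alpha,1)$ for (16). Each informed node has stationary mass $\nu/n$. Let $(X_t)$ be the walk on $\mathbb Z$ with the ring's step distribution. Summing over pairs of nodes gives
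$$\langle N_I(N_I-1)\rangle\ge2\nu^2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)P(X_{rk-\iota}=k).$$
The local central limit theorem and Fatou's lemma, with $k=\lceil rx\rceil$, give
$$\liminf_{r\to\infty}\sum_{k\ge1}P(X_{rk-\iota}=k)\ge\int_0^\infty\frac{e^{-x/(2(1-\alpha))}}{\sqrt{2\pi(1-\alpha)x}}\,dx=1.$$
Fix $r$ so that the sum exceeds $3/4$. For all large $n$ we have $\langle N_I(N_I-1)\rangle\ge\frac32\nu^2$, and therefore
$$\Delta\ge\nu^2\Big(\frac\rho2-\frac{1-\rho}n\Big).$$
This is positive already at $\rho=2/n$. Taking $h\neq0$ small and then $\epsilon$ small, Theorem 3 shows that both rules fail almost surely.

By continuity in $\mu$, the failure persists for joint laws of full support. In this example each node's observations are i.i.d., and observations received at the same time are independent across nodes. All the dependence is at a lag.

## V. Discussion and Future Work

Log-linear pooling was introduced in [1] as a faster alternative to linear pooling. Under unknown delays, the choice between them can decide whether the network learns at all. Formula (10) shows why. Delays leave the mean of each count $N_S$ unchanged, and log-linear pooling responds only to that mean. Other power means respond to an exponential moment, which also reflects paths that meet a signal repeatedly or miss it altogether.

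Two questions remain open. Theorem 1 allows networks without self-loops, and Theorem 2 removes this allowance only for rules of the form (5). We do not know whether the full characterization holds when every node must listen to itself. Also, the threshold in Theorem 3 is explicit only for rare signals and leaves out the case $\Gamma_{|p|}=0$. It would be useful to identify the matrices $W$ for which linear pooling tolerates all delays at every signal strength.

## Appendix

**Lemma 1.** *Let $(\Phi_k)$ be positive, integrable and adapted to $(\mathcal H_k)$. Let $\zeta$ be a stopping time and $0<\chi<1$. Suppose $\mathbb E[\Phi_{k+1}\mid\mathcal H_k]\le\chi\Phi_k$ on $\{k<\zeta\}$. Then $\Phi_k\to0$ almost surely on $\{\zeta=\infty\}$, and*
$$P\big(\sup\nolimits_k\Phi_{k\wedge\zeta}\ge2\Phi_0\bigm|\mathcal H_0\big)\le\tfrac12.$$

*Proof.* Both $\chi^{-(k\wedge\zeta)}\Phi_{k\wedge\zeta}$ and $\Phi_{k\wedge\zeta}$ are nonnegative supermartingales. The first has a finite limit almost surely, which gives the convergence. The maximal inequality for the second gives the bound. ∎
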